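# The Price of a Finite Window: Real-Time Signal Extraction in Nonlinear Long-Memory Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filters built by simulation and regression estimate a latent state from a window of recent observations. This paper determines what the window costs when the state is a Gaussian long-memory process with memory parameter $d$. The measurement equation is arbitrary, provided that some function of the observation is correlated with the state. We prove that a window of $W$ lags raises the log loss of the optimal density forecast by $d^2/(2W)$ to first order. The constant is the same for every such measurement equation, which gives a nonlinear version of the Fisher–Hartwig formula. We then prove that the optimal nonlinear filter is stable, although the state is not mixing, and we identify the leading term of its window error. In general, accuracy $\epsilon$ requires a window of order $\epsilon^{-2}$. A recursive regression filter attains the same accuracy with $\epsilon^{-o(1)}$ bits of memory.

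Keywords: Extremum Monte Carlo, Filter stability, Fisher–Hartwig formula, Intractable densities, Long memory, Stochastic volatility.

## 1 Introduction

A state space model (SSM) treats a time series as an imperfect measurement of a latent signal. In economics and finance, this signal is often highly persistent. We consider the SSM

$$y_t=m(x_t,\varepsilon_t^y),\qquad \sum_{k\ge0}\pi_kx_{t-k}=\varepsilon_t^x,\qquad \sum_{k\ge0}\pi_kz^k=(1-z)^d\,\frac{\Phi(z)}{\Theta(z)},\tag{1}$$

in which the state $x_t$ is a Gaussian ARFIMA process with $0<d<1/2$, and $m$ is any measurable function with values in $\mathbb R^{N_y}$. A leading example is the long-memory stochastic volatility (SV) model of Breidt, Crato, and de Lima (1998),

$$y_t=\exp\{(\mu+\sigma_xx_t)/2\}\,\varepsilon_t^y.\tag{2}$$

Signal extraction in (1) is difficult because the state has no finite-dimensional Markov representation and the measurement density may be intractable. Simulation, however, is easy. The model is therefore a natural case for the extremum Monte Carlo (XMC) method of Blasques, Koopman, and Moussa (2023), which regresses simulated states on a window of simulated observations. However many paths are drawn, such a filter cannot recover information that lies outside the window. Those authors show that the resulting error decays geometrically in a linear Gaussian model with a first-order autoregressive state. They leave its size open for the nonlinear models that motivate the method.

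For linear prediction the answer is classical. If $x_t$ is observed exactly, using only $W$ lags inflates the prediction variance by a fraction asymptotic to $d^2/W$ (Inoue, 2002). The cumulative form of this law is the Fisher–Hartwig formula for Toeplitz determinants (Widom, 1973). Song (2026) contrasts it with the faster rates of linear recursions.

Much less is known in the nonlinear case. The information argument of Sharan, Kakade, Liang, and Valiant (2018) gives a bound of order $(\log W)/W$ for forecasting the observations, but it does not cover the states. The qualitative stability theory of Tong and van Handel (2014) rests on mixing, and long-memory Gaussian processes are not strongly mixing (Ibragimov & Rozanov, 1978). The time-uniform bounds of Bishop and Bonilla (2023) for learned filters assume a contracting finite-dimensional recursion.

We establish three results. First, the linear law holds for optimal nonlinear forecasts, with the same constant. Second, the optimal filter forgets the distant past at rate $W^{-1/2}$, and its leading error depends on that past through a single linear statistic. Third, feeding fitted values back into the regressions reduces the memory requirement from $\epsilon^{-2}$ observations to $\exp\{O(\log^{2/3}(1/\epsilon))\}$ bits. These results need no measurement density, and no smoothness, log-concavity, or small-noise condition.

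Section 2 describes the filters, and Section 3 states the results. Section 4 discusses examples, and Section 5 concludes. All proofs are in the appendix.

## 2 Filtering by simulation and regression

### 2.1 Window filters

The following assumptions are maintained throughout.

**Assumption 1** (Long-memory state). *In (1), $0<d<1/2$, and the polynomials $\Phi,\Theta$ have no zeros in the closed unit disc, with $\Phi(0)=\Theta(0)=1$. The sequences $\{\varepsilon_t^x\}$ and $\{\varepsilon_t^y\}$ are IID and independent of each other, $\varepsilon_t^x\sim\mathrm N(0,1)$, and $\{x_t\}_{t\in\mathbb Z}$ is the causal stationary solution with mean zero.*

**Assumption 2** (Informative measurements). *$\mathbb E[x_t|y_t]$ is not almost surely zero.*

Assumption 2 allows us to fix a bounded function $\psi$ such that

$$e_t:=x_t-\psi(y_t)\quad\text{satisfies}\quad\mathbb E[e_t]=\mathbb E[x_te_t]=0.\tag{3}$$

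Any bounded function of $y_t$ that is correlated with $x_t$, such as the sign of $\mathbb E[x_t|y_t]$, will do after centering and scaling.

Let $g(x_t)$ be a target with finite moments of all orders, such as the state, the volatility, or an indicator. The optimal filter and the best window filter are

$$x_t^*=\mathbb E[g(x_t)|y_{\le t}],\qquad x_{t,W}^*=\mathbb E[g(x_t)|y_{t-W:t}].$$

Any XMC filter $\widehat x_t$ with covariates $y_{t-W:t}$ satisfies

$$\|x_t^*-\widehat x_t\|_2^2=\|x_t^*-x_{t,W}^*\|_2^2+\|x_{t,W}^*-\widehat x_t\|_2^2,$$

where $\|\cdot\|_p$ is the $\mathcal L^p$-norm. Only the last term depends on the number of draws and the regression method. Our subject is the first term on the right.

Its counterpart for density forecasts is the conditional mutual information

$$\delta_W=I(y_t;\,y_{<t-W}\mid y_{t-W:t-1}).$$

This is the expected increase in log loss from forecasting with $W$ lags instead of the entire past.

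As a benchmark, let $\phi_{W,k}$ be the coefficients of the best linear predictor of $x_t$ from $x_{t-W:t-1}$, with $\phi_{W,k}=0$ for $k>W$ and $\phi_{\infty,k}=-\pi_k$. Write its error variance as $1+v_W$. Inoue (2002) proves that the partial autocorrelations of an ARFIMA process with $0<d<1/2$ satisfy $n|\alpha_n|\to d$. Since $1+v_W=\prod_{n>W}(1-\alpha_n^2)^{-1}$, it follows that

$$Wv_W\to d^2.\tag{4}$$

We also define

$$c_{W,k}=\phi_{\infty,k}-\phi_{W,k},\qquad \widehat u_{t,W}=\sum_{k\ge1}c_{W,k}\,\psi(y_{t-k}).$$

### 2.2 A recursive extension

Algorithm 1 replaces the window by a summary $s_t$ made of moving averages and earlier fitted values. This form of feedback is the forward training of Sun, Venkatraman, Boots, and Bagnell (2016). The algorithm has three inputs, which are constructed in Appendix A.4:

- an even run length $T$;
- a vector $a_t$ of exponential smoothers and recent values of $\psi(y_t)$, updated in fixed precision;
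- a vector $f_t$ of bounded features of the simulated path up to time $t$.

**Algorithm 1** Recursive XMC filter.

1. **Simulate**: Draw paths of the states and observations from (1).
2. **Fit**: For a run that starts at $t_0$, set $s_{t_0}=(a_{t_0},0)$. For $t=t_0+1,\dots,t_0+T$:

   (a) Regress $f_t$ and $g(x_t)$ on $(s_{t-1},y_t)$.

   (b) Let $s_t$ consist of $a_t$ and the rounded fitted value of $f_t$.
3. **Predict**: Apply the fitted recursion to the observed data, starting a new run every $T/2$ periods. Report as $\widehat x_t$ the fitted value of $g(x_t)$ from the older of the two active runs.

## 3 Stability and convergence

We begin with forecasting. For an exactly observed state, $\delta_W=\frac12\log(1+v_W)$. The first result shows that the measurement equation changes the cumulative loss only by a convergent amount.

**Theorem 1** (Universal window law). *Under Assumptions 1 and 2, the series $\sum_{W\ge0}\{\frac12\log(1+v_W)-\delta_W\}$ converges, and*

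$$\lim_{W\to\infty}W\delta_W=\frac{d^2}{2}.$$

*Proof.* Given in Appendix A.2. □

The limit depends neither on the noise distribution nor on the signal-to-noise ratio. The reason is that long averages of $e_t$ are negligible relative to those of $x_t$, which is the reduction principle of Taqqu (1975). The observations therefore reveal the slow movements of the state. The proof shows that everything they fail to reveal carries a finite amount of information between past and future.

This argument does not control the states, since a forecast can be accurate while the filter is not. The next result does.

**Theorem 2** (Filter stability and window error). *Let Assumptions 1 and 2 hold.*

*(a) For every $p<\infty$ there is a constant $C_p$ such that, for all $W\ge1$,*

$$\big\|\mathbb E[g(x_t)\mid y_{t-W:t},\,x_{<t-W}]-x_{t,W}^*\big\|_p\le C_pW^{-1/2}.$$

*(b) There is a stationary process $\chi_t=\chi(y_{\le t})$ in $\mathcal L^4$, not depending on $W$, such that*

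$$\|x_t^*-x_{t,W}^*-\chi_t\widehat u_{t,W}\|_2=o(W^{-1/2}),\qquad W\|x_t^*-x_{t,W}^*\|_2^2\to d^2\,\mathbb E[\chi_t^2].$$

*(c) If $\Phi=\Theta=1$ and $g(x)=x$, then $\mathbb E[\chi_t]\ge\mathbb E(x_t-x_t^*)^2$.*

*Proof.* Given in Appendix A.3. □

Part (a) says that even exact knowledge of all states before the window moves the estimate by only $O(W^{-1/2})$. By conditioning, the same bound holds for $\mathbb E[g(x_t)|y_{1:t}]-x_{t,W}^*$, uniformly in $t>W$. Part (c) shows that the rate is sharp. For fractional noise, it is exact whenever the observations do not determine the state.

The proof compares two conditionally independent copies of the state, as in the duplicate-variable method of Lebowitz (1974). Their difference has weaker memory than either copy, so long stretches can be exchanged between them at a cost of order one in log density. A related cancellation underlies the absence of phase transitions in long-range spin glasses (Campanino, Olivieri, & van Enter, 1987).

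Part (b) also shows how to improve a window filter.

**Corollary 1** (One additional covariate). *Let $z_t=\sum_{k>W}\pi_k\psi(y_{t-k})$. Then*

$$\|x_t^*-\mathbb E[g(x_t)|y_{t-W:t},z_t]\|_2=o(W^{-1/2}).$$

*Proof.* The variable $x_{t,W}^*+\mathbb E[\chi_t|y_{t-W:t}]\,\widehat u_{t,W}$ is a function of these covariates. Apply Part (b), martingale convergence in $\mathcal L^4$, and the bound $\|\widehat u_{t,W}\|_4=O(W^{-1/2})$ from (15). □

This supports the use of long averages as regressors in volatility models (Corsi, 2009). Algorithm 1 goes further: its memory requirement grows more slowly than any power of $1/\epsilon$.

**Theorem 3** (Recursive filtering with subpolynomial memory). *Let Assumptions 1 and 2 hold, and let the regressions in Algorithm 1 be exact conditional expectations. There is a constant $C$ such that, for all small $\epsilon>0$, the inputs can be chosen with the following properties. The filter reads $y_1,y_2,\dots$, uses at most $\epsilon^{-C}$ distinct regression functions, and carries at most*

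$$\exp\{C\log^{2/3}(1/\epsilon)\}$$

*bits from one period to the next. Its error satisfies $\sup_{t\ge\epsilon^{-C}}\|x_t^*-\widehat x_t\|_2\le\epsilon$.*

*Proof.* Given in Appendix A.4. □

The proof combines Theorem 2 with two known devices: the representation of fractional kernels as mixtures of exponentials (Carmona & Coutin, 1998), and moment matching for Gaussian mixtures (Ghosal & van der Vaart, 2001).

## 4 Illustrations and discussion

### 4.1 Intractable densities

Consider (2) with $\sigma_x>0$ and stable noise, a long-memory version of the exchange rate model in Blasques et al. (2023). The probability of $|y_t|>1$ increases strictly with $x_t$, so $\psi$ can be an affine function of this indicator. All three theorems apply, even when the returns have infinite variance. If the state is fractional noise, a window filter for $x_t$ needs of order $\epsilon^{-2}$ lags to reach accuracy $\epsilon$, whichever regression method it uses.

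### 4.2 Discrete observations

Let $y_t=1_{\{x_t>0\}}$, so that the likelihood is a Gaussian orthant probability. The entropy of $y_{1:n}$ equals $n\bar h+\sum_{W<n}\delta_W$, where $\bar h$ is the entropy rate. The Fisher–Hartwig formula (Widom, 1973) states that $\sum_{W<n}\log(1+v_W)-d^2\log n$ converges. Theorem 1 then gives

$$\mathrm{Ent}(y_{1:n})=n\bar h+\frac{d^2}{2}\log n+\text{constant}+o(1).$$

Reducing each state to a single bit thus leaves the logarithmic term unchanged.

### 4.3 Scope

Some condition like Assumption 2 is needed, because $\delta_W=0$ for pure noise. The assumption also excludes measurements that depend only on $|x_t|$, and we leave that case open. The limits in Theorems 1 and 2 hold for each fixed model and are not uniform over measurement equations. Theorem 3 bounds the information that must be stored about the data. It does not bound the number of draws, or the cost of storing and evaluating the regression functions, and we do not claim that the exponent $2/3$ is optimal.

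## 5 Conclusion

Under long memory, the cost of a finite window follows the same law in nonlinear models as in linear prediction. For density forecasts it is $d^2/(2W)$ to first order. For signal extraction the excess mean squared error is $O(1/W)$, and this order is sharp. One additional covariate removes the leading term, and a recursive regression filter needs only subpolynomial memory.

## Appendix A Proofs

### A.1 Preliminaries

Constants may depend on the model, $\psi$, and $g$, but never on $W$. Fix

$$0<\eta<\min\{d,\tfrac12-d\},\qquad\beta=\tfrac12+d-\eta,\qquad q=1/\beta\in(1,2).$$

Let $|\cdot|_q$ be the $\ell^q$-norm, $\nabla$ the difference operator, and $\gamma_k$ the autocovariances of $x_t$. We use the standard ARFIMA properties

$$|\nabla^n\pi_k|\le C(1+k)^{-1-d-n}\ \ (n=0,1,2),\qquad\sum_k\pi_k=0,\qquad|\gamma_k|\le C(1+|k|)^{2d-1}.\tag{5}$$

The spectral density of $x_t$ is bounded away from zero, and the process $(x_t,y_t)$ is time reversible.

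**Lemma 1.** *For $p\ge2$ and $a\in\ell^q$, we have $\|\sum_ja_je_j\|_p\le Cp\,|a|_q$.*

*Proof.* It suffices to treat finite sums. The spectral bound lets us write $x=x^\circ+w$, where $x^\circ$ is stationary Gaussian and $w$ is independent, nondegenerate Gaussian white noise. Put $u(x_j^\circ)=\mathbb E[e_j|x_j^\circ]$. Given $x^\circ$, the variables $e_j-u(x_j^\circ)$ are independent, centered, and uniformly sub-Gaussian. They contribute at most $C\sqrt p\,|a|_2\le C\sqrt p\,|a|_q$.

The function $u$ is the identity minus a Gaussian convolution of a bounded function, so $u'$ and $u''$ are bounded. Since $\mathbb E[x_j^\circ|x_j]$ is a multiple of $x_j$, (3) gives $\mathbb Eu(x_j^\circ)=\mathbb E[x_j^\circ u(x_j^\circ)]=0$. Integration by parts then gives $\mathbb Eu'(x_j^\circ)=0$.

For a smooth, possibly vector-valued function $F$ of a standard normal vector, $\|F-\mathbb EF\|_p$ is at most $C\sqrt p$ times the $\mathcal L^p$-norm of the Frobenius norm of its derivative, with $C$ absolute (Pisier, 1986). Both $F=\sum_ja_ju(x_j^\circ)$ and its gradient have mean zero. Two applications therefore yield

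$$\|F\|_p\le Cp\Big(\sum_{i,j}|a_i||a_j|\gamma_{i-j}^2\Big)^{1/2}\le Cp\,|a|_q\,|\gamma^2|_s^{1/2}.$$

The last step is Young's inequality with $1/s=2-2\beta\in(0,1)$. The final norm is finite because $2-4d>2-2\beta$. □

The next bound is a variant of the Baxter inequality of Inoue and Kasahara (2006).

**Lemma 2.** *The sequence $c_n=(c_{n,k})_{k\ge1}$ satisfies $|c_n|_q\le Cn^{-1/2-\eta}$.*

*Proof.* For the coordinates $k>n$, this follows from (5). Let $\rho_n$ be the $\ell^2$-norm of the first $n$ coordinates. As $\mathrm{Var}(\sum_kc_{n,k}x_k)=v_n$, the spectral bound and (4) give $\rho_n\le Cn^{-1/2}$.

Summing the Durbin–Levinson recursion gives, for $k\le n$,

$$c_{n,k}=-\sum_{j\ge n}\alpha_{j+1}\,(\phi_{\infty,j+1-k}-c_{j,j+1-k}).$$

The terms in $\phi_\infty$ total at most $Cn^{-1}(n+1-k)^{-d}$ in absolute value. Hence

$$\rho_n\le Cn^{-1/2-d}+\sum_{j\ge n}|\alpha_{j+1}|\rho_j.$$

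Fix $\lambda\in(2d,1)$. For large $n$ and $\theta\in\{\frac12,\frac12+d\}$, we have $\sum_{j\ge n}|\alpha_{j+1}|j^{-\theta}\le\lambda n^{-\theta}$. Iterating $i$ times gives $\rho_n\le C(1-\lambda)^{-1}n^{-1/2-d}+C\lambda^in^{-1/2}$. Let $i\to\infty$. By Hölder's inequality, the first $n$ coordinates have $\ell^q$-norm at most $n^{d-\eta}\rho_n\le Cn^{-1/2-\eta}$. □

### A.2 Proof of Theorem 1

Write $P=x_{\le0}$. We first show that

$$I(x_{1:n};P\mid x_{1:L},y_{1:n})\le C(1+L)^{-2\eta},\qquad0\le L<n\le\infty.\tag{6}$$

By the chain rule, the left side equals $\sum_{s\ge0}I(x_{L+1:n};x_{-s}\mid x_{1-s:L},y_{1:n})$. Given $x_{1-s:n}$ and $y_{1:n}$, the variable $x_{-s}$ is normal with mean $\sum_k\phi_{n+s,k}x_{k-s}$ and variance at least one.

Replace $x_j$ by $\psi(y_j)$ in this mean for all $j>L$. The resulting normal law depends only on $(x_{1-s:L},y_{1:n})$, so the expected Kullback–Leibler divergence to it bounds the $s$th term. By (5) and Lemmas 1 and 2, that divergence is at most

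$$\tfrac12\Big\|\sum_{k>s+L}\phi_{n+s,k}\,e_{k-s}\Big\|_2^2\le C(1+s+L)^{-1-2\eta}.$$

Summing over $s$ proves (6).

The variables $y_{\le0}$, $P$, $x_{1:n}$, $y_{1:n}$ form a Markov chain in this order. Stationarity and the chain rule therefore give

$$\begin{aligned}\sum_{W<n}\{\tfrac12\log(1+v_W)-\delta_W\}&=I(x_{1:n};P)-I(y_{1:n};y_{\le0})\\&=I(x_{1:n};P\mid y_{1:n})+I(y_{1:n};P\mid y_{\le0}).\end{aligned}\tag{7}$$

The last term is nondecreasing in $n$ and at most $I(x_{\ge1};P\mid y_{\le0})$. This bound is finite by the time reversal of (6) with $L=0$ and $n=\infty$. Hence the last term converges.

By (6), the other term differs from $I(x_{1:L};P\mid y_{1:n})$ by at most $C(1+L)^{-2\eta}$. Moreover,

$$\begin{aligned}I(x_{1:L};P\mid y_{1:n})={}&I(x_{1:L};P\mid y_{1:L})+I(x_{1:L};y_{L+1:n}\mid P,y_{1:L})\\&-I(x_{1:L};y_{L+1:n}\mid y_{1:L}).\end{aligned}$$

Each of the three information terms on the right is nondecreasing in $n$. Each is also bounded by $I(x_{1:L};P,x_{>L})$, which is finite by the spectral bound. So the left side converges for every $L$. Letting $L\to\infty$ shows that $I(x_{1:n};P\mid y_{1:n})$ is a Cauchy sequence, and thus (7) converges.

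With (4), this gives $\sum_{n\le W<\lambda n}\delta_W\to\frac12d^2\log\lambda$ for every $\lambda>1$. The sequence $\delta_W$ is nonincreasing by the chain rule, so

$$\frac{d^2\log\lambda}{2(\lambda-1)}\le\liminf_n n\delta_n\le\limsup_n n\delta_n\le\frac{d^2\log\lambda}{2(1-1/\lambda)}.$$

Let $\lambda\downarrow1$. □

### A.3 Proof of Theorem 2

Reverse time, so that the target is at time $0$ and the index $j\ge0$ is a lag. We allow the target $g$ to depend on finitely many coordinates of $x=x_{\ge0}$, with all moments finite. Put

$$\mathcal Y=\sigma(y_{0:W}),\qquad g_W=\mathbb E[g|\mathcal Y],\qquad\bar g_W=\mathbb E[g|\mathcal Y,x_{>W}].$$

It suffices to consider large $W$.

**Step 1: Two copies.** Let $x'$ be a conditionally independent copy of $x$ given $\mathcal Y$. Define

$$\Delta=x-x',\qquad F=g(x)-g(x'),\qquad\mathcal G=\sigma(\mathcal Y,x_{>W},x'_{>W}).$$

The conditional expectation of $\mathbb E[F|\mathcal G]$ given $(\mathcal Y,x_{>W})$ is $\bar g_W-g_W$. It is therefore enough to study $\mathbb E[F|\mathcal G]$.

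For $j\le W$ we have $\Delta_j=e_j-e_j'$, where $e_j'=x_j'-\psi(y_j)$. The vectors $e_{0:W}$ and $e'_{0:W}$ have the same law, so Lemma 1 applies to linear forms in $\Delta_{0:W}$. For an arbitrary interval $J$, (5) gives the weaker bound $\|\sum_{j\in J}\Delta_j\|_p\le C_p|J|^{1/2+d}$.

Given $x_{>W}$, the density of $x_{0:W}$ is proportional to $e^{-\mathcal E(x)}$, where

$$\mathcal E(x)=\tfrac12\sum_{s=0}^W\Big(\sum_k\pi_kx_{s+k}\Big)^2.$$

Let $\nu_j$ be the conditional law of $x_j$ given $y_j$ alone, divided by the marginal density of $x_j$. By Bayes' rule, the law of $(x_{0:W},x'_{0:W})$ given $\mathcal G$ is proportional to

$$\exp\{-\tfrac12\mathcal E(x+x')-\tfrac12\mathcal E(\Delta)\}\prod_{j=0}^W\nu_j(dx_j)\,\nu_j(dx_j').\tag{8}$$

Exchanging $x_j$ and $x_j'$ preserves the product measure and $x+x'$, and it changes the sign of $\Delta_j$. For an interval $I\subset[0,W]$ to the left of an interval $J$, the cross term in $\frac12\mathcal E(\Delta)$ is

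$$K(I,J)=\tfrac12\sum_{i\in I,\,j\in J}A_{ij}\Delta_i\Delta_j,\qquad A_{ij}=\sum_{k=0}^i\pi_k\pi_{k+j-i}.$$

**Step 2: Size of the cross terms.** Let $b_i=\sum_{k\le i}\pi_k$, so that $|b_i|\le C(1+i)^{-d}$. For $i<j$, summation by parts gives

$$A_{ij}=b_i\pi_j+\sum_{k<i}b_k(\pi_{k+j-i}-\pi_{k+j-i+1}).\tag{9}$$

By (5), for $n=0,1$,

$$|\nabla_j^nA_{ij}|\le C(1+i)^{-d}j^{-1-d-n}+C(j-i)^{-1-2d-n}1_{\{j<2i\}}.$$

A second summation by parts gives $K(I,J)=\frac12\sum_{j\in J}S_jB_j$, where

$$S_j=\sum_{k\in J,\,k\le j}\Delta_k,\qquad B_j=\sum_{i\in I}(A_{ij}-A_{i,j+1})\Delta_i,$$

and the term $A_{i,j+1}$ is omitted when $j=\max J$.

Suppose $J\subset[0,W]$, and put $w_j=j-\max I$. Lemma 1 gives $\|S_j\|_p\le C_pw_j^\beta$ and $\|B_j\|_p\le C_pw_j^{\beta-2-2d}$, with the last exponent raised by one at $j=\max J$. Since $2\beta-2d=1-2\eta$, the Cauchy–Schwarz inequality yields

$$\|K(I,J)\|_p\le C_p\,\mathrm{dist}(I,J)^{-2\eta}.\tag{10}$$

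Now let $I\subset[0,2L)\subset[0,W]$ and $J\subset[r,2r)$ with $r\ge4L$. Only the first term in the bound on $\nabla_j^nA_{ij}$ is present, so $\sum_j\|B_j\|_p\le C_pL^{\beta-d}r^{-1-d}$. Hence

$$\|K(I,J)\|_p\le C_pL^{1/2-\eta}\times\begin{cases}r^{-1/2-\eta}&\text{if }J\subset[0,W],\\ r^{-1/2}&\text{in general.}\end{cases}\tag{11}$$

**Step 3: Averaging over exchanges.** From now on, $L$ and $r$ are powers of two, and $R$ is the largest power of two not exceeding $W$. Let $L_0\le L\le R/4$, where $L_0$ is a sufficiently large fixed power of two. Set

$$\kappa=\tfrac12\eta(\tfrac12-d),\qquad M=\lfloor L^\kappa\rfloor,\qquad h=\lfloor L^{1/2-d}\rfloor.$$

For $4L\le r\le\infty$, the cuts $t_a=L+a\lfloor L/M\rfloor$, $a=1,\dots,M$, divide $[0,r)$ into consecutive intervals $I_0,\dots,I_M$, where $I_a$ starts at $t_a$. The cuts are at least $4h$ apart.

Fix $\sigma_M=1$, and give the signs $\sigma_0,\dots,\sigma_{M-1}\in\{-1,1\}$ probabilities proportional to

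$$\exp\Big\{-\sum_{a<b}K(I_a,I_b)\,\sigma_a\sigma_b\Big\}.$$

Let $\mu_{L,r}$ be the mean of $\sigma_0$. It is an even function of $\Delta_{0:r-1}$. Its first and second derivatives in the coefficients $K(I_a,I_b)$ are cumulants of signs, so they are bounded by an absolute constant.

Call an integrable function of $(x,x')$ *odd at scale $L$* if it depends only on coordinates below $L$ and changes sign when the copies are exchanged. Let $G$ be such a function. Exchanging the copies on those $I_a$ with $\sigma_a=-1$ multiplies $G$ by $\sigma_0$. Averaging over these $2^M$ exchanges, with the weights given by (8), shows that

$$\mathbb E[G|\mathcal G]=\mathbb E[G\mu_{L,\infty}|\mathcal G].\tag{12}$$

Define $D_{L,4L}=\mu_{L,4L}$, and $D_{L,r}=\mu_{L,r}-\mu_{L,r/2}$ for $r\ge8L$. We claim that

$$\|D_{L,r}\|_p\le C_pL^{1/2}r^{-1/2-\kappa}\ \ (4L\le r\le R),\qquad\|\mu_{L,\infty}-\mu_{L,R}\|_p\le C_p(L/R)^{1/2}.\tag{13}$$

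Except for $r=4L$, these bounds follow from (11), the derivative bound, and $M\le L^\eta$.

For $r=4L$, retain only the local terms $K_a=K([t_a-h,t_a),[t_a,t_a+h))$. The discarded part of the coefficients consists of $O(M^2)$ terms $K(I,J)$ with $\mathrm{dist}(I,J)\ge h$. By (10), discarding it changes $\mu_{L,4L}$ by at most $C_pM^2h^{-2\eta}\le C_pL^{-\kappa}$ in $\mathcal L^p$. The products $\sigma_{a-1}\sigma_a$ then become independent, and the mean of $\sigma_0$ has absolute value $\prod_a\tanh|K_a|$.

To bound this product, substitute $\Delta=e-e'$ in $K_a=\frac12\sum_jS_jB_j$. Use $2|S_jB_j|\le\ell_jS_j^2+B_j^2/\ell_j$, where $\ell_j$ is the ratio of the bounds on $\|B_j\|_2$ and $\|S_j\|_2$ from Step 2. This gives

$$|K_a|\le Q_a(e)+Q_a(e'),$$

where $Q_a\ge0$ involves only coordinates in $[t_a-h,t_a+h)$, and $\mathbb EQ_a(e)\le C_0$ uniformly in $a$ and $L$.

If the $M$ blocks of $(x,y)$ on these intervals were independent, Markov's and Hoeffding's inequalities would give

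$$\mathbb P\big(Q_a(e)>8C_0\text{ for more than }M/4\text{ values of }a\big)\le e^{-M/32}.$$

To remove the independence, standardize $x$ within each block and write the joint covariance matrix as $\mathrm{Id}+\Omega$. By (5) and the spectral bound, $\Omega$ has Frobenius norm at most $CMh(L/M)^{2d-1}$, which tends to zero as $L\to\infty$. The density of the true law relative to the law with independent blocks therefore has second moment $\det(\mathrm{Id}-\Omega^2)^{-1/2}\le C$. Adding the observations leaves this density unchanged. By the Cauchy–Schwarz inequality, the displayed probability is at most $Ce^{-M/64}$ under the true law. The same holds for $e'$.

Outside these two events, at least $M/2$ cuts have $|K_a|\le16C_0$. So $\|\prod_a\tanh|K_a|\|_p$ decays faster than every power of $L$, which proves (13).

**Step 4: Proof of Part (a).** Take $L_0$ large enough that $F$ is odd at scale $L_0$. Define

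$$F_{L_0}=F,\qquad F_r=\sum_{L_0\le L\le r/4}F_LD_{L,r}\quad(r>L_0).$$

Each $F_r$ is odd at scale $r$, and as a function it does not depend on $W$. Apply (12) to every $F_L$ with $L\le R/4$, write $\mu_{L,\infty}=\sum_{4L\le r\le R}D_{L,r}+(\mu_{L,\infty}-\mu_{L,R})$, and sum over $L$. The intermediate terms cancel, leaving

$$\mathbb E[F|\mathcal G]=\mathbb E\Big[F_{R/2}+F_R+\sum_{L\le R/4}F_L(\mu_{L,\infty}-\mu_{L,R})\,\Big|\,\mathcal G\Big].\tag{14}$$

Call $\theta$ *admissible* if $\|F_r\|_p\le C_pr^\theta$ for all $p$, uniformly in $W$ and $r\le R$. Since $|D_{L,r}|\le2$, we have $|F_r|\le r^2|F|$, so $\theta=2$ is admissible. By (13), for $r>L_0$,

$$\|F_r\|_p\le C_pr^{-1/2-\kappa}\sum_{L\le r/4}L^{1/2}\|F_L\|_{2p}.$$

Thus, if $\theta\ge-1/2$ is admissible, so is $\theta-\kappa/2$. Finitely many repetitions give an admissible $\theta<-1/2$.

In (14), the first two terms are now $o(W^{-1/2})$ in $\mathcal L^p$. The term with index $L$ has norm at most $C_pL^{\theta+1/2}W^{-1/2}$, which is summable over powers of two. This proves Part (a).

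**Step 5: Proof of Part (b).** In this step, $O(\cdot)$ refers to every $\mathcal L^p$-norm. Let $Z=\sum_{j>W}\pi_jx_j$, and define $Z'$ likewise. Summing over dyadic intervals and using (5) gives $Z=O(W^{-1/2})$.

Fix $L$. Apply (11) on $[R,W]$, and use $A_{ij}=b_i\pi_j+O(j^{-2-d})$ from (9) for $j>W$. For $a<M$, this gives

$$K(I_a,[R,\infty))=\tfrac12(Z-Z')\sum_{i\in I_a}b_i\Delta_i+O(W^{-1/2-\eta}).$$

Expand $\mu_{L,\infty}-\mu_{L,R}$ to first order in these $M$ quantities. The remainder is $O(1/W)$. By (11), evaluating the first derivatives at a fixed truncation $r$ instead of $R$ changes them by $O(r^{-1/2})$, uniformly in $W$.

Let $\epsilon>0$. Keeping a large but fixed number of terms in (14) and then taking $r$ large, we obtain

$$\limsup_{W\to\infty}W^{1/2}\big\|\mathbb E[F|\mathcal G]-(Z-Z')\,\mathbb E[F\Gamma|\mathcal G]\big\|_4<\epsilon.$$

Here $\Gamma$ is a continuous function of finitely many coordinates of $(x,x')$. It has at most linear growth and does not depend on $W$.

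Both copies have fixed Gaussian marginal laws. Truncation and the Stone–Weierstrass theorem therefore approximate $\Gamma$, in any given $\mathcal L^p$ and uniformly in $W$, by a finite sum of products of bounded functions of $x$ and of $x'$. We may thus replace $F\Gamma$ in the last display by a finite sum $\sum_kg_k(x)\tilde g_k(x')$, in which all factors are targets covered by Part (a). Conditional independence and Part (a) show that its conditional expectation given $\mathcal G$ is $-\chi_{\epsilon,W}+O(W^{-1/2})$, where

$$\chi_{\epsilon,W}=-\sum_k\mathbb E[g_k|\mathcal Y]\,\mathbb E[\tilde g_k|\mathcal Y].$$

By martingale convergence, $\chi_{\epsilon,W}$ has a limit $\chi_\epsilon$ in every $\mathcal L^p$.

Next, let $U=\sum_kc_{W,k}x_k=\sum_{k\le W}c_{W,k}x_k-Z$. This variable has variance $v_W$ and is independent of $x_{1:W}$. Also, $x_0-\mathbb E[x_0|x_{1:W}]$ is $U$ plus an independent standard normal variable. Hence

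$$\mathbb E[U|x_{0:W}]=\frac{v_W}{1+v_W}\big(x_0-\mathbb E[x_0|x_{1:W}]\big)=O(1/W).$$

The residual $N_W=U-\mathbb E[U|x_{0:W}]$ is centered normal and independent of $\mathcal Y$, with $W\,\mathbb EN_W^2\to d^2$. Lemmas 1 and 2 allow us to replace $x_k$ by $\psi(y_k)$, both in $U$ and in its first $W$ terms. It follows that

$$\widehat u_{0,W}=N_W+O(W^{-1/2-\eta}),\qquad\mathbb E[Z|\mathcal Y]-Z=N_W+O(W^{-1/2-\eta}).\tag{15}$$

Averaging out the second copy now gives

$$\limsup_{W\to\infty}W^{1/2}\|\bar g_W-g_W-\chi_{\epsilon,W}N_W\|_4\le\epsilon.$$

Comparing two values of $\epsilon$ and using the independence of $N_W$ and $\mathcal Y$, we find $\|\chi_\epsilon-\chi_{\epsilon'}\|_4\le(\epsilon+\epsilon')/d$. So $\chi_\epsilon$ converges in $\mathcal L^4$, as $\epsilon\to0$, to a function $\chi$ of the observations. By (15) and Hölder's inequality,

$$\|\bar g_W-g_W-\chi\,\widehat u_{0,W}\|_2=o(W^{-1/2}).\tag{16}$$

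Since $\bar g_W=\mathbb E[g|y_{\ge0},x_{>W}]$, conditioning (16) on $y_{\ge0}$ proves the expansion in Part (b). Its leading term differs from $\mathbb E[\chi|\mathcal Y]N_W$ by $o(W^{-1/2})$ in $\mathcal L^2$. Independence then gives the limit $d^2\,\mathbb E\chi^2$.

**Step 6: Proof of Part (c).** For fractional noise, $b_i>0$, and $\pi_k$ is negative and increasing for $k\ge1$. By (9), $A_{ij}\le0$ for $i<j$. So the precision matrix of $x_{0:n}$ given $x_{>n}$ has nonpositive off-diagonal entries. This property is preserved under Schur complements. Letting $n\to\infty$ shows that it holds for the unconditional law of $x_{0:W}$.

The density of that law is therefore log-supermodular, and conditioning on $\mathcal Y$ only changes the product reference measure. The FKG inequality states that increasing functions are nonnegatively correlated under such a law (Karlin & Rinott, 1980). Hence $\mathrm{Cov}(x_0,x_i|\mathcal Y)\ge0$ for $i\le W$.

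The finite predictor coefficients of fractional noise are positive (Hosking, 1981). By iterated prediction, $\mathbb E[-Z|x_{0:W}]$ is a nonnegative combination of $x_0,\dots,x_W$. By Step 5, its coefficient on $x_0$ is $v_W/(1+v_W)$. Thus

$$\mathbb E\big[(\bar g_W-g_W)(\mathbb E[Z|\mathcal Y]-Z)\big]=\mathbb E\,\mathrm{Cov}(x_0,-Z|\mathcal Y)\ge\frac{v_W}{1+v_W}\,\mathbb E\,\mathrm{Var}(x_0|\mathcal Y).$$

Multiply by $W$. The left side tends to $d^2\,\mathbb E\chi$ by (15) and (16), and the right side tends to $d^2\,\mathbb E(x_0-x_0^*)^2$. □

### A.4 Proof of Theorem 3

We return to the original direction of time. By Theorem 2(a), there is an even $T$ of order $\epsilon^{-2}$ with $\|x_t^*-x_{t,T/2}^*\|_2\le\epsilon/2$. Put $\tau=\epsilon^7$ and $\Lambda=\log(1/\tau)$.

For a sequence $z$, define $H_tz\in\mathbb R^T$ by $(H_tz)_s=\sum_{j\ge0}\pi_{s+j}z_{t-j}$. Given all states and observations up to $t$,

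$$\xi_t:=\Big(\sum_{k<s}\pi_kx_{t+s-k}\Big)_{s=1}^T\sim\mathrm N(-H_tx,\mathrm{Id}),\qquad H_tx=H_t\psi(y)+H_te.$$

The vector $\xi_t$ determines $x_{t+1:t+T}$. We track the first part of its mean directly and summarize the second by features.

**Step 1: The smoothers.** Choose $\rho\in(0,1)$ such that $\Theta$ has no zeros in $|z|\le1/\rho$. Cauchy's formula on this disc, slit along $[1,1/\rho]$, gives

$$\pi_k=\int_\rho^1u^kw(u)\,du+O(\rho^k),\qquad|w(u)|\le C(1-u)^d.\tag{17}$$

For $l\ge0$, put $\lambda_l=\frac342^{-l}$. On the piece $2^{-l-1}<1-u\le2^{-l}$, write $u=1-\lambda_l+\lambda_l\vartheta$, so that $|\vartheta|\le1/3$. Then

$$u^k=\sum_n\vartheta^nE_{l,n}(k),\qquad E_{l,n}(k)=\binom kn\lambda_l^n(1-\lambda_l)^{k-n}\in[0,1],\qquad\sum_kE_{l,n}(k)=\lambda_l^{-1}.\tag{18}$$

The smoothers $a_t^{l,n}=\sum_jE_{l,n}(j)\psi(y_{t-j})$ obey

$$a_t^{l,0}=(1-\lambda_l)a_{t-1}^{l,0}+\psi(y_t),\qquad a_t^{l,n}=(1-\lambda_l)a_{t-1}^{l,n}+\lambda_la_{t-1}^{l,n-1}\quad(n\ge1).$$

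Let $a_t$ hold the smoothers with $l,n\le C\Lambda$ and the last $C\Lambda$ values of $\psi(y)$.

Since $\psi$ is bounded, each entry of $H_t\psi(y)$ changes by $O(2^{-dl_0})$ when the pieces $l>l_0$ are dropped, and by $O(3^{-n_0})$ when the terms $n>n_0$ are dropped. It changes by $O(T_0^{-d})$ when the smoothers are started from zero at least $T_0$ periods earlier. The remainder in (17) is covered by the stored recent values. For a suitable integer $T_0$ with $T\le T_0\le\tau^{-C}$, there is therefore a function $\widehat H$ with

$$|H_t\psi(y)-\widehat H(a_t)|_2\le\tau.$$

We keep two banks of smoothers, each restarted every $4T_0$ periods, at an offset of $2T_0$. A run of Algorithm 1 uses the bank whose age at the start of the run lies in $[T_0,3T_0)$. Rounding errors accumulate at most linearly, so $O(\Lambda)$ bits per number preserve the last display.

**Step 2: The features.** Apply (17) to $\pi_{s+j}$, and expand $u^s$ by (18). This gives

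$$H_te=\sum_iV_iw_i,$$

where the $w_i$ are fixed vectors with $|w_i|_2\le1$, and the $V_i$ are linear forms in $e_{\le t}$. There are two kinds of index.

- For $i=(l,n)$, take $w_i=\lambda_l^{1/2}E_{l,n}$ and $\omega_i=l+n+1$. The coefficients of $V_i$ have $\ell^q$-norm at most $C\,2^{l/2}\,2^{l\beta}\,2^{-l(1+d)}3^{-n}=C\,2^{-\eta l}3^{-n}$.
- For the remainder in row $s$, take the $s$th unit vector and $\omega_i=s$. The coefficients have $\ell^q$-norm at most $C\rho^s$.

At most $2k$ indices have weight $\omega_i=k$. By Lemma 1, there is $c>0$ such that $S=\sum_ie^{3c\omega_i}|V_i|$ satisfies $\|S\|_p\le Cp$. Hence $\mathbb P(S>B)\le\tau$ for some $B=O(\Lambda)$.

Call an index *early* if $e^{2c\omega_i}\le B$, and *late* otherwise. There are $O(\log^2\Lambda)$ early indices. On $\{S\le B\}$,

$$\sum_{\rm early}|V_i|\le B,\qquad\sum_{\rm late}e^{c\omega_i}|V_i|\le1.$$

Work on this event. For complex $\zeta_1,\zeta_2$ with $|\zeta_2|\le e^c$, set

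$$v=\zeta_1\sum_{\rm early}V_iw_i+\sum_{\rm late}\zeta_2^{\omega_i}V_iw_i.$$

The density of $\mathrm N(-v,\mathrm{Id})$ extends holomorphically to complex $v$, with $L^1(\mathbb R^T)$-norm $\exp(|\mathrm{Im}\,v|_2^2/2)$. We approximate its value at $\zeta_1=\zeta_2=1$ in two stages, using Cauchy's estimates.

At $\zeta_1=1$, the norm is at most $e^{1/2}$. Truncating the series in $\zeta_2$ at a degree $D_2=O(\Lambda)$ thus costs at most $\tau$. The truncated function, evaluated at $\zeta_2=1$, has norm at most $Ce^{CB^2}$ on $|\zeta_1|=2$. Truncating it in $\zeta_1$ at a degree $D_1=O(\Lambda^2)$ costs at most another $\tau$.

The result is a polynomial in the $V_i$ with fixed coefficients in $L^1(\mathbb R^T)$. Its degree in the early variables is at most $D_1$, and its weighted degree in the late variables is at most $D_2$. For any $b\in(0,1)$, the number of late monomials is at most

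$$e^{bD_2}\prod_{k\ge1}(1-e^{-bk})^{-2k}\le\exp(bD_2+Cb^{-2}).$$

Take $b=D_2^{-1/3}$. The early monomials number $\exp\{O(\log^3\Lambda)\}$. So the approximation lies in a fixed subspace of dimension $J\le\exp(C\Lambda^{2/3})$.

By Auerbach's lemma, this subspace has a basis $h_1,\dots,h_J$ of unit vectors whose coordinate functionals have norm one. Let $f_t\in[-2,2]^J$ be the coordinates of the approximation on $\{S\le B\}$, and zero elsewhere. Writing $p_t$ for the density of $\mathrm N(-H_tx,\mathrm{Id})$ and using Step 1, we obtain

$$\mathbb E\Big\|p_t-\sum_{k=1}^Jf_{t,k}\,h_k\big(\cdot+\widehat H(a_t)\big)\Big\|_{L^1}\le4\tau.\tag{19}$$

**Step 3: Accumulation of errors.** In Algorithm 1, round each coordinate of $\mathbb E[f_t|s_{t-1},y_t]$ to within $\tau/J$. By the tower property, each coordinate of $\mathbb E[f_t|s_t]$ is also within $\tau/J$ of the rounded value.

Both $(s_{t-1},y_t)$ and $s_t$ determine $a_t$. Taking conditional expectations in (19) therefore shows that the two corresponding conditional laws of $\xi_t$ are within $10\tau$ in expected variation norm. The same bound holds for the conditional laws of $(x_{t+1:t+T},y_{t+1:t+T})$.

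Fix an output time $n$ with $T/2<n-t_0\le T$. For $t_0\le t<n$, let $\mathcal F_t=\sigma(s_t,y_{t+1:n})$. Any two joint laws $P,Q$ of a pair $(X,Y)$ satisfy

$$\mathbb E_P\|P(X\in\cdot|Y)-Q(X\in\cdot|Y)\|_{\rm var}\le2\|P-Q\|_{\rm var}.$$

Thus, passing from $\mathcal F_{t-1}$ to $\mathcal F_t$ changes the conditional law of $x_n$ by at most $20\tau$ in expected variation norm. The total change from $\mathcal F_{t_0}$ to $\mathcal F_{n-1}$ is at most $20T\tau$.

For probability measures $P,Q$, we have $|\int g\,d(P-Q)|^2\le\|P-Q\|_{\rm var}\int g^2\,d(P+Q)$. Since $\mathbb Eg(x_n)^4<\infty$, the Cauchy–Schwarz inequality gives

$$\big\|\mathbb E[g(x_n)|\mathcal F_{t_0}]-\mathbb E[g(x_n)|\mathcal F_{n-1}]\big\|_2\le C(T\tau)^{1/4}\le\epsilon/2$$

for small $\epsilon$. The second conditional expectation is $\widehat x_n$. The first is within $\epsilon/2$ of $x_n^*$, because $\mathcal F_{t_0}$ lies between $\sigma(y_{n-T/2:n})$ and $\sigma(y_{\le n})$. This proves the error bound for all $n\ge T_0+T$.

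The two runs, the two banks, and their clocks occupy $O(J\log(J/\tau)+\Lambda^3)\le\exp\{C\log^{2/3}(1/\epsilon)\}$ bits. By stationarity, each regression depends on time only through the ages of the bank and the run. Hence there are at most $\epsilon^{-C}$ distinct regression functions. □
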